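\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\lpr}{\underline P}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\err}{err}

\title{Optimal finite approximations of coherent lower previsions on finite probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coherent lower prevision is usually elicited or stored through its values on finitely many gambles. These values do not determine it, and \v{S}kulj asked how the gambles should be chosen to make the error as small as possible.

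We answer this question for the worst-case error, with asymptotically exact constants. On a space with $s$ elements, the least number of gambles that determine every coherent lower prevision within $\eps$ in total variation is
\[
\Bigl(1+\frac{1-\eps}{e\eps}\Bigr)^{s-2},
\]
up to a factor that is polynomial in $s$ and independent of $\eps$. In the Euclidean distance, the minimal error with $s^{\alpha}$ gambles tends to $2/\sqrt{27\lfloor\alpha\rfloor}$ for every non-integer $\alpha>1$, and we also find its asymptotics for superpolynomial numbers of gambles. In particular, $O(s\log s)$ suitable gambles have a smaller Euclidean error than all $2^s$ events together. An algorithm is given that comes arbitrarily close to the optimal base in total variation and evaluates a gamble in linear time.
\end{abstract}

\section{Introduction}
In the theory of \emph{imprecise probabilities}, uncertainty is described by a set of probability distributions, called a \emph{credal set}. An equivalent description is a \emph{coherent lower prevision} $\lpr$, which assigns to every random variable, or \emph{gamble}, its least expectation over that set \cite{walley,tdc}. Even on a finite sample space, finitely many values of $\lpr$ do not in general identify it. Yet only finitely many values can be obtained from an expert, or computed for a model such as an imprecise Markov chain \cite{dchq}. One therefore selects a finite set of gambles $\K$ and works with the restriction of $\lpr$ to $\K$. A common choice is the set of indicators of all events, which gives a \emph{coherent lower probability} (see e.g.\ \cite{ac}).

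\v{S}kulj \cite{skulj} measured the loss by the largest distance between two coherent lower previsions having given values on $\K$, and bounded it in terms of the extreme points of a credal set. In his conclusions he asked which set of gambles approximates an unknown coherent lower prevision with minimal error. This is the problem we study. Since $\lpr$ is unknown, we fix $\K$ in advance and take the error in the worst case over $\lpr$.

Let the sample space have $s$ elements and let $N$ gambles be allowed. Our first result (Theorem~\ref{thm-tv} and Corollary~\ref{cor-tv}) is that the minimal error in total variation equals
\begin{equation}\label{eq-intro}
\frac{1+O(s^{-1}\log s)}{1+e\,(N^{1/(s-2)}-1)}
\end{equation}
as $s\to\infty$, uniformly in $N\ge1$. So exponentially many gambles are needed for any fixed accuracy below $1$, and the best $2^s$ gambles have error tending to $1/(1+e)$.

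The Euclidean distance, which is the one used in \cite{skulj}, behaves differently. Our second result (Theorem~\ref{thm-l2}) shows that polynomially many gambles suffice for a fixed accuracy, and that the minimal error falls in steps. It tends to $2/\sqrt{27j}$ throughout the range $s^j\log s\ll N\ll s^{j+1}$. The same theorem gives the error up to a factor $1+o(1)$ when $N$ is superpolynomial. Lower probabilities turn out not to be optimal in either distance.

Earlier work gives upper bounds, or orders of magnitude in a fixed dimension. Troffaes \cite{troffaes} bounds the effect of rounding gambles and credal sets to grids. Non-adaptive approximation of convex bodies is studied by Kamenev \cite{kamenev}. Bonito et al.\ \cite{bonito} show that the optimal uniform error of recovering a Lipschitz convex function of $d$ variables from $N$ values has order $N^{-1/d}$, with constants depending on $d$. This corresponds to the exponent in \eqref{eq-intro}, but leaves open the dependence on the size of the space. Nets in the maximum norm, whose size for the Euclidean ball was estimated by Sch\"utt \cite{schutt}, give upper bounds on the Euclidean error, but neither the constants nor lower bounds. The approximation of a \emph{known} convex body is a different problem, with a different exponent \cite{nnr}.

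Our method is to translate the question into a covering problem, which we treat by random covering, following Rogers \cite{rogers}, and by ideas from rate distortion theory \cite{ck}. In the language of that theory, the distortion is one-sided and has weights known only to the encoder. Martinian, Wornell and Zamir \cite{mwz} studied such weights for random sources, and observed that they cost nothing when one distribution of codewords suits them all. The use of exponential noise for one-sided distortion appears in Verd\'u \cite{verdu}. Here both the source and the weights are chosen by an adversary, and we need estimates that hold uniformly in the accuracy.

Section~\ref{s-not} fixes the notation, and Section~\ref{s-cov} introduces the covering problem. Sections~\ref{s-tv} and~\ref{s-l2} contain the main results. The algorithm is described in Section~\ref{s-alg}, and open questions are listed in Section~\ref{s-con}.

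\section{Notation and basic results}\label{s-not}

\subsubsection*{Gambles}
The sample space $\X$ has $s\ge3$ elements, and gambles are identified with vectors in $\RR^s$. Inequalities between gambles are pointwise, and real numbers also denote constant gambles. We write $h^+$ and $h^-$ for the positive and negative parts of $h$, $\|h\|$ for its Euclidean norm, and $B^m$ for the closed unit ball of $\RR^m$. Logarithms are natural, and $C$ is an absolute constant that may change from line to line. The symbols $\Pr$ and $\EE$ refer to auxiliary random choices.

\subsubsection*{Coherent lower previsions}
A \emph{linear prevision} is a functional $P(f)=\sum_xp(x)f(x)$, where $p$ is a probability mass vector. A \emph{coherent lower prevision} $\lpr$ is the pointwise minimum of a non-empty compact set of linear previsions. It is monotone and superadditive, and $\lpr(\lambda f+\beta)=\lambda\lpr(f)+\beta$ for $\lambda\ge0$ and $\beta\in\RR$. Its values on a non-empty set $\K$ therefore fix its values on
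\[
\hat\K=\{\lambda f+\beta\colon f\in\K,\ \lambda\ge0,\ \beta\in\RR\}.
\]

\subsubsection*{The error of a set of gambles}
For a bounded set $\HH$ of gambles and a finite non-empty set $\K$, put
\[
d_\HH(\lpr,\lpr')=\sup_{h\in\HH}|\lpr(h)-\lpr'(h)|,\qquad
\err_\HH(\K)=\sup d_\HH(\lpr,\lpr'),
\]
where the second supremum runs over all pairs of coherent lower previsions that coincide on $\K$. The choice $\HH=[0,1]^s$ gives the \emph{total variation distance}, and $\HH=B^s$ gives the \emph{Euclidean distance} of \cite{skulj}. They are the corresponding Hausdorff distances between closed convex credal sets. We mark the two cases by the subscripts $\TV$ and $2$, and for either subscript we define
\[
\eps_\bullet(s,N)=\inf_{|\K|\le N}\err_\bullet(\K),\qquad
N_\bullet(s,\eps)=\min\{|\K|\colon \err_\bullet(\K)\le\eps\}.
\]
Every coherent extension of the restriction of $\lpr$ to $\K$, and in particular the natural extension, lies within $\err_\bullet(\K)$ of $\lpr$.

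\section{Upper covers of sets of gambles}\label{s-cov}

\subsection{A dual description of the error}
Let $\HH,\G\subseteq\RR^m$. We call $\G$ an \emph{upper $\eps$-cover} of $\HH$ if, for every $h\in\HH$ and every linear prevision $P$, there is $g\in\G$ with
\begin{equation}\label{eq-serve}
g\ge h\qquad\text{and}\qquad P(g-h)\le\eps .
\end{equation}
We then say that $g$ \emph{serves} the pair $(h,P)$. It is essential that $g$ may depend on $P$. The least size of an upper $\eps$-cover is denoted by $L(\HH,\eps)$. Clearly $L(c\HH+v,c\eps)=L(\HH,\eps)$ for $c>0$ and $v\in\RR^m$.

\begin{prop}\label{prop-dual}
We have $\err_\HH(\K)\le\eps$ if and only if $\hat\K$ is an upper $\eps$-cover of $\HH$.
\end{prop}
\begin{proof}
Suppose that $\hat\K$ is such a cover and that $\lpr$ and $\lpr'$ coincide on $\K$. Given $h\in\HH$, take a linear prevision $P\ge\lpr'$ with $P(h)=\lpr'(h)$, and let $g\in\hat\K$ serve $(h,P)$. Then
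\[
\lpr(h)\le\lpr(g)=\lpr'(g)\le P(g)\le\lpr'(h)+\eps ,
\]
and the roles of $\lpr$ and $\lpr'$ can be exchanged.

Conversely, suppose that no element of $\hat\K$ serves $(h,P)$. For $f\in\K$, linear programming duality gives
\[
\max\{Q(h)\colon Q(f)\le P(f)\}=\min\{\lambda P(f)+\beta\colon \lambda\ge0,\ \lambda f+\beta\ge h\},
\]
where $Q$ runs over linear previsions. The right-hand side exceeds $P(h)+\eps$. Let $Q_f$ be a maximizer on the left. The lower envelopes of $\{Q_f\colon f\in\K\}$ and of $\{Q_f\colon f\in\K\}\cup\{P\}$ coincide on $\K$, because $Q_f(f)\le P(f)$. At $h$ they differ by more than $\eps$.
\end{proof}
The idea of choosing one linear prevision for each $f\in\K$ comes from \cite[Section~4.2]{skulj}.

\begin{prop}\label{prop-mixed}
A finite set $\G$ is an upper $\eps$-cover of $\HH$ if and only if for every $h\in\HH$ there is a random element $g$ of $\G$ with $g\ge h$ and $\EE g\le h+\eps$.
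\end{prop}
\begin{proof}
Apply the minimax theorem to the matrix with entries $g(x)-h(x)$, whose rows are indexed by the elements $g\ge h$ of $\G$ and whose columns are indexed by the coordinates $x$.
\end{proof}

The set $\hat\K$ is infinite. For lower bounds we need to know how much can be gained from the two parameters $\lambda$ and $\beta$.

\begin{prop}\label{prop-round}
Let $\HH\subseteq[a,b]^s$ and $\err_\HH(\K)\le\eps$. Then, for every integer $J\ge1$,
\[
L\bigl(\HH,\eps+(b-a)/J\bigr)\le 2s^2J^2|\K|.
\]
\end{prop}
\begin{proof}
Let $t_i=a+i(b-a)/J$ for $1\le i\le J$. Let $\varphi(t)$ be the least $t_i\ge t$, and $\varphi(t)=b$ if $t>b$. If $g\ge h\in\HH$, then $h\le\varphi\circ g\le g+(b-a)/J$. By Proposition~\ref{prop-dual}, the gambles $\varphi\circ g$ with $g\in\hat\K$ form a cover of the required accuracy.

For fixed $f$, the gamble $\varphi\circ(\lambda f+\beta)$ depends only on the position of $(\lambda,\beta)$ relative to the lines $\lambda f(x)+\beta=t_i$, where $x\in\X$ and $i<J$. An arrangement of $n$ lines has at most $2n^2+1$ vertices, edges and regions in total. Here $n\le s(J-1)$, so each $f\in\K$ contributes at most $2s^2J^2$ gambles.
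\end{proof}

\subsection{Random construction of covers}
The next estimate says that Chernoff's bound loses only a polynomial factor. It makes no assumption on the sizes of the summands, which allows us to treat all linear previsions at once.

\begin{prop}\label{prop-chernoff}
Let $Y_1,\dots,Y_m$ be independent random variables with finitely many values, each value having probability at least $\gamma>0$, and let $Y=\sum_iY_i$. If $\EE e^{-\theta Y}\ge\kappa>0$ for all $\theta\ge0$, then
\[
\Pr(Y\le0)\ge\frac{\kappa\gamma}{50m^2}.
\]
\end{prop}
\begin{proof}
Since $\kappa,\gamma\le1$, we may assume that $\Pr(Y\le0)<1/2$. Let $\Pr_\theta$ have density $e^{-\theta Y}/\EE e^{-\theta Y}$ with respect to $\Pr$. The hypothesis implies $\min Y\le0$, so $\Pr_\theta(Y\le0)\to1$ as $\theta\to\infty$. Fix $\theta>0$ with $\Pr_\theta(Y\le0)=1/2$, and put $\ell=\theta^{-1}\log(8m/\gamma)$. Under $\Pr_\theta$ the $Y_i$ are independent, and
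\[
\Pr\nolimits_\theta(Y_i>\min Y_i+\ell)\le e^{-\theta\ell}/\gamma=1/(8m).
\]
Take two independent vectors $(Y_i)$ and $(Y_i')$ with this tilted distribution, and put
\[
S_k=Y_1'+\dots+Y_k'+Y_{k+1}+\dots+Y_m .
\]
With probability at least $\frac12(\frac12-\frac18)=\frac3{16}$ we have $S_0\le0<S_m$ and $Y_i'\le\min Y_i+\ell$ for all $i$. In that case $S_{k+1}\le S_k+\ell$ for all $k$, so $-\ell<S_k\le0$ for some $0\le k<m$. Every $S_k$ has the tilted distribution of $Y$, whence $\Pr_\theta(-\ell<Y\le0)\ge3/(16m)$. Therefore
\[
\Pr(Y\le0)\ge\EE e^{-\theta Y}\cdot e^{-\theta\ell}\cdot\frac3{16m}\ge\frac{3\kappa\gamma}{128m^2}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor-random}
Let $\HH\subset[a,b]^m$ be finite, and let $\mu$ be a probability distribution on a finite subset of $[a,b]$, with all masses at least $\gamma>0$. Suppose that
\begin{equation}\label{eq-laplace}
\prod_{i=1}^m\ \sum_{y\ge h_i}\mu(y)\,e^{-\theta_i(y-h_i-\eps)}\ge\kappa>0
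\end{equation}
for all $h\in\HH$ and all $\theta_1,\dots,\theta_m\ge0$. Then, for every integer $D\ge1$,
\[
L\bigl(\HH,\eps+(b-a)/D\bigr)\le1+\frac{50m^2}{\kappa\gamma}\log\bigl(|\HH|(mD+1)^m\bigr).
\]
\end{cor}
\begin{proof}
Let $g$ have independent coordinates with distribution $\mu$. Fix $(h,P)$ and put $q=\Pr(g\ge h)$, which is positive by \eqref{eq-laplace}. Conditionally on $g\ge h$, the variables $Y_i=p_i(g_i-h_i-\eps)$ satisfy the assumptions of Proposition~\ref{prop-chernoff}, with $\kappa/q$ in place of $\kappa$. Hence \eqref{eq-serve} holds with probability at least $\kappa\gamma/(50m^2)$.

There are at most $(mD+1)^m$ linear previsions $P'$ whose masses are multiples of $1/(mD)$. Draw independent copies of $g$, their number being the integer part of the asserted bound. By the union bound, with positive probability every pair $(h,P')$ is served by one of them. Every $P$ has such a $P'$ with $\sum_i|p_i-p_i'|\le1/D$, and then $P(g-h)\le P'(g-h)+(b-a)/D$.
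\end{proof}

\section{The minimal error in total variation}\label{s-tv}

\subsection{Covers of the cube}
For $\eps>0$ put
\[
\rho(\eps)=1+\frac{1-\eps}{e\eps}=1-\frac1e+\frac1{e\eps}.
\]
The second expression shows that
\begin{equation}\label{eq-rho}
1/\eps\le e\rho(\eps)\qquad\text{and}\qquad\rho(\eps/c)\le c\,\rho(\eps)\quad\text{for }c\ge1 .
\end{equation}
The next two proofs use two different measures, both of total mass $\rho(\eps)$. The first produces pairs $(h,P)$ that are hard to serve. The second produces gambles that serve every pair.

\begin{prop}\label{prop-cube-lower}
For all $m\ge1$ and $\eps>0$ we have $L([0,1]^m,\eps)\ge\rho(\eps)^m$.
\end{prop}
\begin{proof}
If $\eps\ge1$ then $\rho(\eps)\le1$, so assume $\eps<1$. Let $\nu$ be the measure on pairs $(t,w)\in[0,1]\times\{0,1\}$ consisting of a mass $1/e$ at $(0,1)$, the density $1/(e\eps)$ on $[0,1-\eps]\times\{1\}$, and a mass $1-1/e$ at $(1,0)$. Its total mass is $\rho(\eps)$. We claim that
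\[
\Phi(y):=\int_{t\le y}\exp\Bigl(w\Bigl(1-\frac{y-t}\eps\Bigr)\Bigr)\,d\nu(t,w)\le1\qquad\text{for all }y\in\RR .
\]
For $y<0$ the integral vanishes. For $0\le y\le1-\eps$ it equals $e^{-y/\eps}+(1-e^{-y/\eps})=1$. For $y>1-\eps$ the part with $w=1$ equals $e^{-(y-1+\eps)/\eps}\le1$. The mass $1-1/e$ is added only when $y\ge1$, and then the part with $w=1$ is at most $1/e$. This proves the claim.

Draw $(h_i,w_i)$, $1\le i\le m$, independently from $\nu/\rho(\eps)$. Let $P$ be uniform on $\{i\colon w_i=1\}$, and arbitrary if that set is empty. If a fixed gamble $g$ serves $(h,P)$, then $g\ge h$ and $\sum_iw_i(1-(g_i-h_i)/\eps)\ge0$. By Markov's inequality this has probability at most
\[
\prod_{i=1}^m\frac{\Phi(g_i)}{\rho(\eps)}\le\rho(\eps)^{-m}.
\]
A cover serves every pair, so it has at least $\rho(\eps)^m$ elements.
\end{proof}

\begin{prop}\label{prop-cube-upper}
For all $m\ge1$ and $0<\eps\le1$ we have $L([0,1]^m,\eps)\le Cm^6\rho(\eps)^m$.
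\end{prop}
\begin{proof}
Suppose first that $\eps\ge1/(2m)$, and put $\eta=\eps/(1+3/m)$. Then $\eta\ge1/(8m)$ and $(1-\eta)/\eta\ge3/m$. Let $\omega$ be the measure with a unit mass at $1$ and density $1/(e\eta)$ on $[0,1-\eta]$. Its total mass is $\rho(\eta)\le1/\eta\le8m$. We claim that
\begin{equation}\label{eq-key}
\int_{y\ge t}e^{-\theta(y-t-\eta)}\,d\omega(y)\ge1\qquad\text{for all }t\in[0,1],\ \theta\ge0 .
\end{equation}
If $t\ge1-\eta$ or $\theta=0$, the mass at $1$ alone gives this. Otherwise, with $u=1-\eta-t$, the integral equals
\[
e^{-\theta u}+\frac{e^{\theta\eta}}{e\theta\eta}\bigl(1-e^{-\theta u}\bigr),
\]
which is at least $1$ because $e^z\ge ez$.

Let $J=\lceil m(1-\eta)/\eta\rceil$ and $\delta=(1-\eta)/J$, so that $\eta/(2m)\le\delta\le\eta/m$. Let $\mu$ be the image of $\omega/\rho(\eta)$ under rounding up to $\{\delta,2\delta,\dots,J\delta,1\}$. Its masses are at least $\gamma=1/(16em^2)$. Rounding increases $y$ by at most $\delta$. Hence \eqref{eq-key} gives \eqref{eq-laplace} for all $h\in[0,1]^m$, with accuracy $\eta+\delta$ and $\kappa=\rho(\eta)^{-m}$.

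Apply Corollary~\ref{cor-random} to $\HH=\{1/D,2/D,\dots,1\}^m$, where $D=\lceil m/\eta\rceil\le8m^2$. Rounding a point of the cube up to $\HH$ costs at most $1/D$. We thus obtain an upper cover of the cube with accuracy $\eta+\delta+2/D\le\eps$ and size at most $Cm^5\log(2m)\rho(\eta)^m$. By \eqref{eq-rho}, $\rho(\eta)^m\le e^3\rho(\eps)^m$, which settles this case.

If $\eps<1/(2m)$, choose an integer $k$ with $1/(2m)\le k\eps\le1/m$ and divide the cube into $k^m$ equal cubes. This gives $L([0,1]^m,\eps)\le k^mL([0,1]^m,k\eps)$. It remains to apply the first case and to note that
\[
k\rho(k\eps)=\frac{1+(e-1)k\eps}{e\eps}\le\Bigl(1+\frac2m\Bigr)\rho(\eps).\qedhere
\]
\end{proof}

\subsection{The optimal number of gambles}

\begin{thm}\label{thm-tv}
For all $s\ge3$ and $0<\eps\le1$,
\[
\frac1{8e^3s^4}\Bigl(1+\frac{1-\eps}{e\eps}\Bigr)^{s-2}\le N_\TV(s,\eps)\le Cs^8\Bigl(1+\frac{1-\eps}{e\eps}\Bigr)^{s-2}.
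\]
\end{thm}
\begin{proof}
Let $\G$ be a smallest upper $\eps$-cover of $[0,1]^{s-2}$. For every ordered pair of distinct points $x,y\in\X$, include in $\K$ the gambles that equal $0$ at $x$, equal $1$ at $y$, and agree with an element of $\G$ on the remaining points. Then $\K$ is an upper $\eps$-cover of the gambles with minimum $0$ and maximum $1$. Every element of $[0,1]^s$ has the form $\lambda h+\beta$ for such a gamble $h$ and some $\lambda\in[0,1]$. So $\hat\K$ is an upper $\eps$-cover of $[0,1]^s$, and Propositions~\ref{prop-dual} and~\ref{prop-cube-upper} give the upper bound.

Now let $\err_\TV(\K)\le\eps$ and take $J=\lceil s/\eps\rceil\le2s/\eps$. By \eqref{eq-rho} and Propositions~\ref{prop-cube-lower} and~\ref{prop-round},
\[
e^{-1}\rho(\eps)^s\le\rho(\eps+\eps/s)^s\le L([0,1]^s,\eps+\eps/s)\le\frac{8s^4}{\eps^2}|\K|\le8e^2s^4\rho(\eps)^2|\K| .\qedhere
\]
\end{proof}

\begin{cor}\label{cor-tv}
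As $s\to\infty$, uniformly in $N\ge1$,
\[
\eps_\TV(s,N)=\frac{1+O(s^{-1}\log s)}{1+e\,(N^{1/(s-2)}-1)} .
\]
\end{cor}
\begin{proof}
Put $\eps_0=\eps_\TV(s,N)\le1$ and $z=N^{1/(s-2)}$. We have $N_\TV(s,\eps)>N$ for $\eps<\eps_0$, and $N_\TV(s,\eps)\le N$ for $\eps>\eps_0$ and for $\eps=1$. Letting $\eps\to\eps_0$ in Theorem~\ref{thm-tv} gives $\rho(\eps_0)=z(1+O(s^{-1}\log s))$. The claim follows from $1/\eps_0=1+e(\rho(\eps_0)-1)$ and $z\le1+e(z-1)$.
\end{proof}

\section{The minimal error in the Euclidean distance}\label{s-l2}

\subsection{Small sets of gambles}
For integers $j\ge1$ put $\sigma_j=2/\sqrt{27j}$.

\begin{prop}\label{prop-sparse-lower}
If $N<(s/(3j))^{j+1}$, then $\eps_2(s,N)\ge\sigma_j$.
\end{prop}
\begin{proof}
The assumption implies $s>3j$. Suppose that $\err_2(\K)<\sigma_j$. For each $f\in\K$, fix a set $S_f$ of $j+1$ points at which $f$ takes its smallest values.

Let $A\subset\X$ have $3j$ elements, let $h=-1_A/\sqrt{3j}$, and let $P$ be uniform on $A$. By Proposition~\ref{prop-dual} there is $g=\lambda f+\beta\in\hat\K$ with $g\ge h$ and $P(g-h)<\sigma_j=2j/(3j)^{3/2}$. Each point of $A$ at which $g\ge0$ contributes at least $(3j)^{-3/2}$ to $P(g-h)$. So $g$ is negative at $j+1$ or more points of $A$, while $g\ge0$ outside $A$. It follows that $\lambda>0$ and $S_f\subseteq A$.

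A uniformly random $A$ contains a given set of $j+1$ points with probability at most $(3j/s)^{j+1}$. Since every $A$ contains some $S_f$, we get $|\K|\ge(s/(3j))^{j+1}>N$.
\end{proof}

In the matching construction the positive part of a gamble is much cheaper than its negative part. The first step below adapts the random construction of $k$-independent families \cite{ks}. The second uses the sharp form of Stechkin's inequality (see \cite[Theorem~2.5]{fr}), whose short proof we include.

\begin{prop}\label{prop-sparse-upper}
For integers $r$ and $j$ with $1\le j\le\min(r,s)$,
\[
N_2\bigl(s,\sigma_j+5/\sqrt r\bigr)\le C^r(s/j)^j\log s .
\]
\end{prop}
\begin{proof}
Put $\delta=1/\sqrt r$.

\emph{The positive part.} A \emph{pattern} is a set $A\subseteq\X$ together with a map $z\colon A\to\{1,2,\dots\}$ such that $\sum_{x\in A}z(x)\le2r$. There are at most $(s+1)^{2r}$ patterns. Let $Z$ be a random gamble with independent coordinates and $\Pr(Z(x)=k)=2^{-k}$ for $k\ge1$. It \emph{matches} the pattern if $Z=z$ on $A$, which has probability at least $4^{-r}$.

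Fix a pattern and a point $x$. Put $V=0$ if $Z$ does not match. If it matches, put $V=4-Z(x)$ when $x\notin A$ and $V=2$ when $x\in A$. Conditionally on a match, $(2/3)^V$ has expectation $16/27$ or $4/9$. Thus $\EE(2/3)^V\le1-4^{-r}/3$. Take
\[
M=\lceil3\cdot4^r(2r+1)\log(s+1)\rceil
\]
independent copies of $Z$. By Markov's inequality, the sum of the corresponding values of $V$ is non-positive with probability at most $(s+1)^{-2r-1}$. We can therefore fix the copies so that this sum is positive for every pattern and every $x$. Then every pattern is matched, and for $x\notin A$ the average of $Z(x)$ over the matching copies is less than $4$. Let $\mathcal U$ consist of the $M$ copies multiplied by $\delta$.

For $h\in B^s$ take $A=\{x\colon h(x)>\delta\}$ and $z=\lceil h/\delta\rceil$. This is a pattern, because $z\le2h^2/\delta^2$ on $A$. The matching copies give elements of $\mathcal U$ that dominate $h^+$ and whose average is at most $h^++4\delta$. So for every $P$ there is $u\in\mathcal U$ with
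\begin{equation}\label{eq-pos}
u\ge h^+\qquad\text{and}\qquad P(u-h^+)\le4\delta .
\end{equation}

\emph{The negative part.} Put $a(x)=p(x)h^-(x)$. H\"older's inequality gives $\sum_xa(x)^{2/3}\le\|h^-\|^{2/3}\le1$. Let $S$ consist of $j$ points with the largest values of $a$, and let $t$ be the least of these values. Then
\begin{equation}\label{eq-neg}
\sum_{x\notin S}a(x)=\sum_x\min(a(x),t)-jt\le t^{1/3}-jt\le\sigma_j ,
\end{equation}
since $t^{1/3}-jt$ is largest at $t=(3j)^{-3/2}$.

Let $y=\lfloor h^-/\delta\rfloor$ on $S$ and $y=0$ elsewhere. Define $g=-\delta y$ where $y>0$, and $g=u$ elsewhere. Then
\[
0\le g-h\le(u-h^+)+\delta+h^-1_{\X\setminus S},
\]
so $P(g-h)\le\sigma_j+5\delta$ by \eqref{eq-pos} and \eqref{eq-neg}. The gamble $g$ is determined by $u$ and $y$. Since $\sum_xy(x)\le\sum_xy(x)^2\le r$, there are at most $\binom sj\binom{r+j}j\le(es/j)^j4^r$ possible $y$. Multiplying by $M$ and using Proposition~\ref{prop-dual} completes the proof.
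\end{proof}

\subsection{Large sets of gambles}
For exponentially many gambles, polynomial factors do not matter, and we can pass to covers of the ball.

\begin{prop}\label{prop-transfer}
For $0<\eps\le1$,
\[
\frac{\eps^2}{18s^4}\,L\bigl(B^s,(1+1/s)\eps\bigr)\le N_2(s,\eps)\le s^6L\bigl((1+1/s)B^{s-2},\eps\bigr).
\]
\end{prop}
\begin{proof}
The first inequality is Proposition~\ref{prop-round} with $[a,b]=[-1,1]$ and $J=\lceil2s/\eps\rceil\le3s/\eps$.

For the second, it is enough that $\hat\K$ covers the gambles $h$ with $\sum_xh(x)=0$ and $\|h\|=1$, since every element of $B^s$ is $\lambda h+\beta$ for such an $h$ and some $\lambda\in[0,1]$. Let $h$ have its minimum at $x$ and its maximum at $y$. Round $h(x)\in[-1,0)$ down and $h(y)\in(0,1]$ up to multiples of $s^{-2}$, and let $h'=\lambda h+\beta$ take these rounded values at $x$ and $y$. Then $\lambda\ge1$ and $|h'-h|\le s^{-2}$ everywhere, so $\|h'\|\le1+1/s$.

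There are at most $s^6$ choices of $x$, $y$, $h'(x)$ and $h'(y)$. Form $\K$ by combining each of them with an upper $\eps$-cover of $(1+1/s)B^{s-2}$ on the other points. Some $g\in\K$ serves $(h',P)$, and then $(g-\beta)/\lambda\in\hat\K$ serves $(h,P)$.
\end{proof}

\begin{prop}\label{prop-fine}
If $s\to\infty$ and $\eps\sqrt s\to0$, then
\[
N_2(s,\eps)^{1/(s-2)}\sim\frac1\eps\sqrt{\frac{2\pi}{es}} .
\]
\end{prop}
\begin{proof}
Let $v_m$ be the volume of $B^m$, so that $v_m^{1/m}\sim\sqrt{2\pi e/m}$. For uniform $P$, the gambles $h$ served by one $g$ form a simplex of volume $(m\eps)^m/m!\le(e\eps)^m$. Hence
\begin{equation}\label{eq-volume}
L(B^m,\eps)\ge v_m(e\eps)^{-m}.
\end{equation}
Conversely, suppose that $\tau=(\eps\sqrt m)^{1/2}\le1$, and tile $\RR^m$ by cubes of side $\eps/\tau$. These have diameter $\tau$, so at most $v_m(1+\tau)^m(\tau/\eps)^m$ of them meet $B^m$. By Proposition~\ref{prop-cube-upper}, each has an upper $\eps$-cover of size at most $Cm^6\rho(\tau)^m$. Since $\rho(\tau)\le(1+e\tau)/(e\tau)$, we obtain
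\[
L(B^m,\eps)\le Cm^6v_m(e\eps)^{-m}(1+\tau)^m(1+e\tau)^m .
\]
Insert both estimates into Proposition~\ref{prop-transfer} and take roots.
\end{proof}

\subsection{The intermediate range}
When $\eps$ has order $s^{-1/2}$, the answer is given by an optimization problem for two real random variables. All random variables in this subsection take finitely many values, and $I(U;V)$ denotes mutual information. For $\delta>0$ define
\begin{equation}\label{eq-R}
\begin{split}
R_U(\delta)&=\min\{I(U;V)\colon V\ge U,\ \EE[V\mid U]\le U+\delta\},\\
R(\delta)&=\sup\{R_U(\delta)\colon\EE U^2\le1\}.
\end{split}
\end{equation}
Rounding $V$ down to a value of $U$ preserves the constraints and does not increase $I(U;V)$. So $V$ may be taken with values in the support of $U$, and the minimum is attained. The function $R$ is finite, because the entropy of $V=\delta\lceil U/\delta\rceil$ is bounded in terms of $\delta$ alone. It is convex, because mutual information is convex in the conditional distribution of $V$. In particular $R$ is continuous. The next proof follows the pattern of the source coding theorem and the type covering lemma \cite{ck}.

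\begin{prop}\label{prop-R}
For every $\delta>0$ we have $\lim_{s\to\infty}s^{-1}\log N_2(s,\delta/\sqrt s)=R(\delta)$. The function $R$ is a decreasing bijection of $(0,\infty)$ onto itself.
\end{prop}
\begin{proof}
By Proposition~\ref{prop-transfer} and the continuity of $R$, the first claim follows once we show that $m^{-1}\log L(\sqrt mB^m,\delta)\to R(\delta)$ for every $\delta>0$.

\emph{Lower bound.} Fix $c>1$ and $U$ with $\EE U^2\le1$. Let $\G$ be an upper $\delta$-cover of $\sqrt mB^m$, and let $h$ consist of $m$ independent copies of $U$. If $\|h\|\le c\sqrt m$, choose a random $g\in c\G$ as in Proposition~\ref{prop-mixed}. Otherwise let $g$ be the constant $\max U$. The probability of the second case tends to $0$, also conditionally on any value of $h_i$. For large $m$ we therefore have $g_i\ge h_i$ and $\EE[g_i\mid h_i]\le h_i+c^2\delta$. Since the $h_i$ are independent,
\[
\log(|\G|+1)\ge I(h;g)\ge\sum_iI(h_i;g_i)\ge mR_U(c^2\delta).
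\]
Let $m\to\infty$, take the supremum over $U$, and let $c\to1$.

\emph{Upper bound.} Fix an integer $T\ge2$, and let $A$ be the set of multiples of $1/T$ in $[-T,T]$. Divide $A^m\cap\sqrt mB^m$ into at most $(m+1)^{|A|}$ classes according to the empirical distribution of the coordinates. For one class, let $U$ have that distribution, so that $\EE U^2\le1$. Let $V$, with values in $A$, attain $R_U(\delta)$. Write $W$ for the distribution of $V$ and $W_t$ for its distribution given $U=t$. Let $\mu$ be the mixture of $W$ and the uniform distribution on $A$, with weights $1-1/m$ and $1/m$. For $t$ in the support of $U$ and $\theta\ge0$, Jensen's inequality with respect to $W_t$ gives
\[
\sum_{y\ge t}\mu(y)e^{-\theta(y-t-\delta)}\ge\Bigl(1-\frac1m\Bigr)\exp\Bigl(-\sum_yW_t(y)\log\frac{W_t(y)}{W(y)}\Bigr).
\]
For $m\ge2$, condition \eqref{eq-laplace} thus holds on the class with $\kappa=\frac14e^{-mI(U;V)}\ge\frac14e^{-mR(\delta)}$. Apply Corollary~\ref{cor-random} with $\gamma=1/(m|A|)$ and $D=2T^2$, and take the union over the classes. This gives an upper $(\delta+1/T)$-cover of $A^m\cap\sqrt mB^m$ of size at most $e^{mR(\delta)+o(m)}$.

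Now let $h\in\sqrt mB^m$. Where $|h|\le T$, let $h'$ be $h$ rounded towards zero to $A$, and let $k=0$. Elsewhere let $h'=0$ and $k=\lceil Th\rceil$. Then $h'\in A^m\cap\sqrt mB^m$ and
\[
h\le h'+(k+1)/T\le h+2/T .
\]
The integer vector $k$ has at most $m/T^2$ non-zero entries, and $\sum_i|k_i|\le2m$. It is determined by its signed support and by the set of non-zero partial sums of the $|k_i|$. Each of these is a subset of size at most $m/T^2$ of a set with $2m$ elements. So there are at most $e^{\xi_Tm}$ possible $k$, where $\xi_T\to0$ as $T\to\infty$. Translating the above cover by all the vectors $(k+1)/T$, we get
\[
\limsup_{m\to\infty}m^{-1}\log L(\sqrt mB^m,\delta+3/T)\le R(\delta)+\xi_T .
\]
Replace $\delta$ by $\delta-3/T$ and let $T\to\infty$.

\emph{The range of $R$.} By \eqref{eq-volume}, $R(\delta)\ge\log(\sqrt{2\pi/e}/\delta)$, which tends to infinity as $\delta\to0$. Given $\delta$, take $0<\tau<1/3$ with $2/\sqrt{27\tau}>\delta$. Proposition~\ref{prop-sparse-lower} with $j=\lfloor\tau s\rfloor$ gives $R(\delta)\ge\tau\log(1/(3\tau))>0$. For $0<\tau<1$, Proposition~\ref{prop-sparse-upper} with $r=j=\lceil\tau s\rceil$ gives $R(6/\sqrt\tau)\le\tau\log(C/\tau)$, so $R(\delta)\to0$ as $\delta\to\infty$. A positive convex function with these two limits is a decreasing bijection of $(0,\infty)$.
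\end{proof}

\subsection{The asymptotic value of the error}

\begin{thm}\label{thm-l2}
Let $s\to\infty$ and $N=N(s)$.
\begin{enumerate}
\item[(i)] If $N/(s^j\log s)\to\infty$ and $N/s^{j+1}\to0$ for a fixed integer $j\ge1$, then
\[
\eps_2(s,N)\to\frac2{\sqrt{27j}} .
\]
\item[(ii)] If $\log N/\log s\to\infty$ and $s^{-1}\log N\to0$, then
\[
\eps_2(s,N)\sim\sqrt{\frac{4\log(s/\log N)}{27\log N}} .
\]
\item[(iii)] If $s^{-1}\log N\to a\in(0,\infty)$, then $\eps_2(s,N)\sim R^{-1}(a)/\sqrt s$, with $R$ as in \eqref{eq-R}.
\item[(iv)] If $s^{-1}\log N\to\infty$, then
\[
\eps_2(s,N)\sim\sqrt{\frac{2\pi}{es}}\;N^{-1/(s-2)} .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) Proposition~\ref{prop-sparse-lower} gives $\eps_2(s,N)\ge\sigma_j$ for large $s$. Proposition~\ref{prop-sparse-upper} gives $\limsup\eps_2(s,N)\le\sigma_j+5/\sqrt r$ for every fixed $r\ge j$.

(ii) Put $\Lambda=\log(s/\log N)$. Fix $c>0$ and an integer $T\ge1$, and let $j=\lfloor c\log N/\Lambda\rfloor$ and $r=Tj$. Then $\Lambda\to\infty$, $j\to\infty$, $j=o(\log N)$ and $\log(s/j)=\Lambda+\log\Lambda+O(1)$. Consequently both $(s/(3j))^{j+1}$ and $C^r(s/j)^j\log s$ are equal to $N^{c+o(1)}$. For large $s$ the two propositions give $\eps_2(s,N)\ge\sigma_j$ if $c>1$, and $\eps_2(s,N)\le\sigma_j+5/\sqrt{Tj}$ if $c<1$. Let $c\to1$ and $T\to\infty$.

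(iii) By Proposition~\ref{prop-R}, for large $s$ we have $N_2(s,\delta/\sqrt s)<N$ if $\delta>R^{-1}(a)$, and $N_2(s,\delta/\sqrt s)>N$ if $\delta<R^{-1}(a)$.

(iv) Let $\eps$ be $c$ times the asserted value, for a fixed $c>0$. Then $\eps\sqrt s\to0$, and Proposition~\ref{prop-fine} gives $(N_2(s,\eps)/N)^{1/(s-2)}\to1/c$. For large $s$, therefore, $N$ gambles suffice if $c>1$ and do not suffice if $c<1$.
\end{proof}

\begin{ex}\label{ex-events}
Let $s\ge4$ and let $\K$ consist of the indicators of all events. Take
\[
h=(3,0,-1,-3,0,\dots,0),\qquad p=(0,\tfrac14,\tfrac14,\tfrac12,0,\dots,0),
\]
so that $P(h)=-7/4$. A gamble $g\ge h$ in $\hat\K$ has at most two values, and the larger one is at least $3$. Let $t=\min g$. If $t\ge0$, then $P(g)\ge0$. If $-1\le t<0$, then $g\ge3$ at the second point and $P(g)\ge\frac34-\frac34$. If $t<-1$, then $g\ge3$ at the second and third points and $P(g)\ge\frac32-\frac32$. In all cases $P(g-h)\ge7/4$. Since $h$ has norm $\sqrt{19}$ and range $6$, Proposition~\ref{prop-dual} gives
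\[
\err_2(\K)\ge\frac7{4\sqrt{19}}>0.40,\qquad\err_\TV(\K)\ge\frac7{24}>0.29 .
\]
On the other hand $\sigma_1<0.385$. By Proposition~\ref{prop-sparse-upper} with a large fixed $r$, some set of $O(s\log s)$ gambles has a smaller Euclidean error than all the events. In total variation, Corollary~\ref{cor-tv} gives $\eps_\TV(s,2^s)\to1/(1+e)<0.27$.
\end{ex}

\section{Algorithm}\label{s-alg}

\subsection{Outline}
The sets in Theorem~\ref{thm-tv} are large and have no apparent structure, and calculating the natural extension requires a linear program with one constraint for each gamble. Both difficulties can be avoided at an arbitrarily small cost in the base $\rho(\eps)$. We divide the sample space into blocks of fixed size and use one cover on all of them.

Fix $0<\eps<1$ and $\bar\rho>\rho(\eps)$. Choose $\eps'<\eps$ with $\rho(\eps')<\bar\rho$, and an integer $D$ with $\eps'+2/D\le\eps$. By Proposition~\ref{prop-cube-upper} there are $m$ and an upper $\eps'$-cover $\G$ of $[0,1]^m$ with $|\G|\le\bar\rho^{\,m}$. For each $v\in\{1/D,\dots,1\}^m$ take the random element given by Proposition~\ref{prop-mixed}, and approximate its probabilities by fractions with a common denominator $T$. For large $T$ this yields a list $g_1(v),\dots,g_T(v)\in\G$ with
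\begin{equation}\label{eq-list}
g_t(v)\ge v\qquad\text{and}\qquad\frac1T\sum_{t=1}^Tg_t(v)\le v+\eps'+\frac1D .
\end{equation}
None of these objects depends on $s$. Let $\K_s$ be the product of $\lceil s/m\rceil$ copies of $\G$, with the surplus coordinates deleted. Algorithm~\ref{alg} uses the stored values of $\lpr$ on $\K_s$.

\begin{algorithm}[ht]
\caption{Bounds for the lower prevision of a gamble $h\in[0,1]^s$}\label{alg}
\begin{algorithmic}[1]
\State pad $h$ with zeros and split it into $n=\lceil s/m\rceil$ blocks of length $m$
\State round the blocks up to $v_1,\dots,v_n\in\{1/D,\dots,1\}^m$
\For{$t=1,\dots,T$}
\State $f_t\gets$ the first $s$ coordinates of $(g_t(v_1),\dots,g_t(v_n))$ \Comment{$f_t\in\K_s$}
\EndFor
\State $a\gets T^{-1}\sum_t\lpr(f_t)$
\State \Return $[a-\eps,a]$
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and complexity}

\begin{prop}
The set $\K_s$ has at most $\bar\rho^{\,s+m}$ elements. For every coherent lower prevision $\lpr$ and every $h\in[0,1]^s$, the interval returned by Algorithm~\ref{alg} contains $\lpr(h)$. For fixed $\eps$ and $\bar\rho$, the algorithm makes $O(s)$ arithmetic operations and reads a bounded number of stored values.
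\end{prop}
\begin{proof}
The size and the cost are clear from the construction. By \eqref{eq-list} we have $f_t\ge h$ and $T^{-1}\sum_tf_t\le h+\eps$. Monotonicity and superadditivity then give
\[
\lpr(h)\le\frac1T\sum_t\lpr(f_t)\le\lpr\Bigl(\frac1T\sum_tf_t\Bigr)\le\lpr(h)+\eps .\qedhere
\]
\end{proof}
An arbitrary gamble is first rescaled to $[0,1]^s$, and the error is then $\eps$ times its range. By Theorem~\ref{thm-tv}, no base below $\rho(\eps)$ is possible, however the stored values are processed.

\section{Conclusions}\label{s-con}
We have determined how accurately an unknown coherent lower prevision can be described by its values on $N$ gambles chosen in advance. In total variation, one formula gives the asymptotically exact error for every $N$. In the Euclidean distance, polynomially many gambles reach any fixed accuracy, and the least degree of the polynomial is known. Lower probabilities use exponentially many values and are optimal in neither case.

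Several questions remain. We have not optimized the polynomial factors in Theorem~\ref{thm-tv}, and the constants in our constructions are large, so the best choice of gambles on a small space is still open. Theorem~\ref{thm-l2} does not describe the transitions, where $N$ lies between constant multiples of $s^j$ and $s^j\log s$, and we know no closed form for $R$. Finally, our lower bounds concern gambles fixed in advance and arbitrary coherent lower previsions. It would be of interest to find the corresponding exact rates when each gamble may depend on the values already obtained, or when the lower prevision is known to come from an imprecise Markov chain or a credal network.

\end{document}
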